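# IMMODESTY BY COUNTING PAIRS

Claude

*Autonomous unpublished manuscript*

*Lewis proved that, in a finite universe with at least two kinds of things, and under Carnap's approximate mean square error measures of accuracy, a complete description of a sample leaves exactly one λ-method immodest; this is the method λ = 0 just when the sample is empty or uniform. A short proof is given here. By counting pairs of things that differ in kind, we find that a method is immodest just when the number of such pairs in the sample equals a visibly increasing function of λ. Both parts of the theorem follow at once.*

Imagine that you ask each of Carnap's inductive methods which of them it expects to be most accurate. Some may name a rival. Those that name themselves Lewis calls *immodest*, and he showed in [4] that on any given sample exactly one does. His proof sets up seven equations, eliminates unknowns by a long calculation which he only outlines, and applies Descartes' rule of signs to the resulting cubic. Spielman [6] and Lewis [5] later returned to the subject, but their exchange (which I cite from memory) concerns how accuracy ought to be measured. I know of no proof of the original theorem besides Lewis's own. I shall keep his assumptions and his first step, and replace the rest by a one-step recurrence.

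Let there be $N$ things, $1\le N<\infty$, each belonging to exactly one of $k\ge 2$ kinds. Your evidence $e$ states the kind of each thing in a sample of size $s$, where $0\le s\le N$. Number the things so that the sample comes first, and let $n_i$ be the number of things of kind $i$ among the first $n$.

There is one of Carnap's methods [2] for each $\lambda$ in $[0,\infty]$. Given the kinds of the first $n$ things, the method $\mathbf C_\lambda$ expects the next to be of kind $i$ with probability

$$\text{(D1)}\qquad \frac{n_i+\lambda/k}{n+\lambda}.$$

This is read as $1/k$ when $n=0$. Here and below, the value of an expression at $\infty$ is its limit. Multiplying these probabilities for the things after the sample gives the probability, on $e$, of each complete description of the universe. Write $\mathbf E_\lambda$ for the mean with respect to these probabilities.

Let $r_i$ be the relative frequency of kind $i$ in the universe, and fix any $t>0$. The accuracy-measure that Lewis takes from Carnap, and the corresponding notion of immodesty, are defined as follows.

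$$\text{(D2)}\qquad \mathbf A_t(\mathbf C_\mu)=-\,\frac{t-\mu^2/k+(\mu^2-t)\sum_i r_i^2}{k(t+\mu)^2}.$$

(D3) $\mathbf C_\lambda$ *recommends* $\mathbf C_\mu$ iff $\mu$ maximizes $\mathbf E_\lambda(\mathbf A_t(\mathbf C_\mu))$ over $[0,\infty]$. It is *immodest* iff it recommends itself.

Call an ordered pair of things *mixed* if its members differ in kind. Let $G_n$ be the number of mixed pairs among the first $n$ things, and put $c=1-1/k$. Since $\sum_i n_i^2\ge n^2/k$,

$$0\le G_n=\sum_i n_i(n-n_i)\le cn^2. \tag{1}$$

Put also

$$u(\lambda)=\frac{c\lambda}{\lambda+1}.$$

As $\lambda$ runs from $0$ to $\infty$, this function increases strictly and continuously from $0$ to $c$.

We first ask which method $\mathbf C_\lambda$ recommends. Let $g=\mathbf E_\lambda(G_N)/N^2$, which lies in $[0,c]$ by (1). Since $\sum_i r_i^2=1-G_N/N^2$, (D2) gives

$$\mathbf E_\lambda(\mathbf A_t(\mathbf C_\mu))=-\,\frac{tg+\mu^2(c-g)}{k(t+\mu)^2},$$

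whose derivative with respect to $\mu$ is

$$\frac{2t(\mu+1)}{k(t+\mu)^3}\,\bigl(g-u(\mu)\bigr).$$

The estimated accuracy thus rises while $u(\mu)<g$ and falls while $u(\mu)>g$. Its only maximum on $[0,\infty]$ is at the point, possibly an endpoint, where $u(\mu)=g$. Hence $\mathbf C_\lambda$ is immodest iff

$$\mathbf E_\lambda(G_N)=N^2u(\lambda). \tag{2}$$

Next we follow the count of mixed pairs as things are added one at a time. Fix $\lambda$, write $u$ for $u(\lambda)$, and consider the *surplus*

$$X_n=G_n-n(n-1)u.$$

This compares the actual count with what it would be if a fraction $u$ of the pairs of distinct things were mixed. Condition (2) says that $\mathbf E_\lambda(X_N)=Nu$.

A new thing of kind $i$ adds $2(n-n_i)$ mixed pairs. So, given the kinds of the first $n\ge1$ things, the mean of $G_{n+1}-G_n$ is

$$2\sum_i (n-n_i)\,\frac{n_i+\lambda/k}{n+\lambda}\;=\;\frac{2(G_n+nc\lambda)}{n+\lambda}\;=\;2nu+\frac{2X_n}{n+\lambda}. \tag{3}$$

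For the last equality, substitute $G_n=X_n+n(n-1)u$ and $c\lambda=(\lambda+1)u$. (At $\lambda=\infty$ all three expressions equal $2nc$.) The term $2nu$ is exactly the increase in $n(n-1)u$, so the surplus increases on average by $2X_n/(n+\lambda)$. Therefore, with $m=\max(s,1)$,

$$\mathbf E_\lambda(X_{n+1})=\Bigl(1+\frac{2}{n+\lambda}\Bigr)\mathbf E_\lambda(X_n)\qquad(m\le n<N). \tag{4}$$

The starting value $X_m=X_s$ is fixed by the evidence; for the empty sample this holds because $X_1=X_0=0$. Iterating (4) gives

$$G_s-s(s-1)u=P(\lambda)\,\mathbf E_\lambda(X_N),\qquad\text{where}\quad P(\lambda)=\prod_{n=m}^{N-1}\Bigl(1+\frac{2}{n+\lambda}\Bigr)^{-1}, \tag{5}$$

an empty product being $1$. Since $P(\lambda)>0$, the condition of immodesty, $\mathbf E_\lambda(X_N)=Nu$, is equivalent to

$$G_s=u(\lambda)\,\bigl[\,s(s-1)+N\,P(\lambda)\,\bigr]. \tag{6}$$

Now let $\lambda$ vary over $[0,\infty]$. The left side of (6) stays fixed. Each factor of $P$ is positive, continuous and increasing, so the bracket is positive, continuous and nondecreasing. The right side is therefore continuous and strictly increasing. At $\lambda=0$ it is $0$. At $\lambda=\infty$ it is $c(s^2+N-s)$, which is at least $G_s$ by (1). So (6) has exactly one solution. That solution is $0$ iff $G_s=0$, that is, iff no two things in the sample differ in kind.

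We have proved both parts of Lewis's result.

> *Theorem*: Take a finite, nonempty universe with $k\ge2$ kinds, any accuracy-measure $\mathbf A_t$ with $t>0$, and any complete description $e$ of a sample. Among the methods $\mathbf C_\lambda$, $0\le\lambda\le\infty$, one and only one is immodest under $\mathbf A_t$ on $e$. It is $\mathbf C_0$ if and only if the sample is empty or all its members are of one kind.

Several of the ingredients are borrowed. The differentiation leading to (2) is Lewis's first step ([4], equations (2) and (3)) in different notation, and goes back to Carnap's determination of the optimum method ([2], section 22). Rule (D1) describes a Pólya urn, and one-step recurrences are a standard way to find the moments of such urns; see, for instance, Chen and Kuba [3]. The ratio $G_N/N^2$ is the Gini–Simpson index of diversity. In an infinite population its prior mean, under the Dirichlet distribution corresponding to $\mathbf C_\lambda$, is known to be $u(\lambda)$; see equation (2) of Bissiri, Corradin and Ongaro [1], who also study its posterior mean.

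What shortens the proof is that the number $u(\lambda)$ does two jobs. It appears in the condition of immodesty, and it is also what must be subtracted, per pair, to make the recurrence a simple multiplication. The condition then arrives in a form whose monotonicity can be seen without expanding anything. To recover Lewis's cubic for a nonempty sample, telescope the product to

$$P(\lambda)=\frac{(s+\lambda)(s+\lambda+1)}{(N+\lambda)(N+\lambda+1)},$$

introduce his parameter $\Delta$ by $G_s=s^2u(\Delta)$, and clear the denominators in (6). But we had no need of the cubic. Nor did we need to treat separately the samples divided evenly among the kinds, for which $\Delta$ is infinite, or those that leave fewer than two things unobserved, for which Lewis's auxiliary proposition about two further things is unavailable.

The argument also shows why, when you have no evidence, you are driven to the rash method $\mathbf C_0$. With $s=0$, (5) gives $\mathbf E_\lambda(G_N)=N(N-1)u(\lambda)$. Hence $\mathbf C_\lambda$ recommends the method $\mathbf C_\mu$ for which

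$$u(\mu)=\Bigl(1-\frac1N\Bigr)u(\lambda).$$

The method expects a fraction $u(\lambda)$ of the pairs of *distinct* things to be mixed. But the accuracy-measure responds to the fraction among all $N^2$ pairs, including the $N$ pairs of a thing with itself, and those are never mixed. So every method other than $\mathbf C_0$ recommends one less cautious than itself. This lends some support to Lewis's suspicion that the fault lies with the accuracy-measure.

In sum, immodesty under Carnap's measures depends on the sample only through its size and its number of mixed pairs. Each $\lambda$ demands a certain number of mixed pairs, given by (6). The demand rises steadily from zero and passes through every number that the sample could supply. So exactly one method has its demand met, and $\mathbf C_0$ is the method that demands none.
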